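# Sharp O(1/k) Convergence Rates for Plug-and-Play Priors with Doubly Stochastic and Row Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography and sparse interpolation problems are often solved with the plug-and-play (P&P) algorithm, which alternates an inversion step with a denoising step. Sreehari et al. gave a convergence theorem for denoisers with a doubly stochastic gradient. Their argument uses only the fact that the denoiser is a proximal mapping, and for proximal mappings the worst-case residual after $k$ iterations is of order $1/\sqrt k$.

In this paper, we show that the nonnegative entries of the gradient improve this rate to $1/k$, for both the residual and the cost, with no change to the algorithm. The denoiser may be nonlinear, the negative log likelihood may be any sum of convex functions of linear measurements, and the constant depends only on the measurement matrix. No strong convexity, smoothness, or spectral gap is needed. For pixelwise measurements of an $N$-pixel image, the worst-case residual has exact order $\min\{1/\sqrt k,\sqrt N/k\}$. For such measurements we also remove the symmetry and column sum requirements: if the gradient is row stochastic with diagonal at least $1/2$, the exact order in the maximum norm is $\min\{1/\sqrt k,N/k\}$.

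**Index Terms:** Plug-and-play, ADMM, doubly stochastic gradient, convergence rate, tomography, sparse interpolation, Mann iteration.

## I. Introduction

Electron microscopes are often operated with few tilts or few sampled pixels, so the quality of a reconstruction depends heavily on the prior model. The P&P method of Venkatakrishnan et al. [1] supplies this model through a denoiser, which replaces one step of the alternating direction method of multipliers (ADMM). Each iteration requires a full inversion and a full denoising, so it is important to know how many iterations a given accuracy requires.

Sreehari et al. [2, Theorem III.1] established convergence of the residual and the cost, without a rate, for denoisers whose gradient is doubly stochastic. Their proof takes this gradient to be symmetric with nonnegative eigenvalues, applies Moreau's theorem [3], and then invokes the theory of convex ADMM. Buzzard et al. [4] described the limit points through equilibrium equations that need no cost function. Hurault et al. [5] and Wei et al. [6] treated denoisers with weakly convex priors. Ryu et al. [7] proved linear convergence for strongly convex data terms, and Athalye et al. [8] did so for linear denoisers with least squares data. However, these linear rates deteriorate as the strong convexity or the spectral gap vanishes.

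Without such assumptions, the best available rate is that of convex ADMM. He and Yuan [9] bounded the residual by $O(1/\sqrt k)$. Davis and Yin [10] obtained $o(1/\sqrt k)$ for the residual and the cost, and showed that the exponent is optimal. Chen et al. [11] recently showed that averaging the iterates does not give an $O(1/k)$ residual either. Rates of order $1/k$ are known when the iteration is modified by anchoring [12], or when one term is smooth and the step size is limited accordingly [13], [14]. Smoothness is a real restriction here, since a positivity constraint makes the data term nonsmooth and a singular filter makes the prior nonsmooth.

Splitting methods have also been studied in the maximum norm by Davydov et al. [15]. In general norms, the residual of an averaged iteration tends to zero by a theorem of Ishikawa [16]. Its rate is $O(1/\sqrt k)$ by Baillon and Bruck [17] and Cominetti et al. [18], and Bravo and Cominetti [19] showed that this is sharp in infinite dimension.

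In this paper, we prove that the denoisers of [2] give the unmodified P&P algorithm an $O(1/k)$ rate, uniformly over all such denoisers and all convex measurement penalties. For sparse interpolation we determine the worst case up to an absolute constant. We then obtain a similarly sharp result for denoisers with no symmetry, such as damped median filters. That result rests on an $O(N/k)$ bound for every averaged iteration in the $N$-dimensional maximum norm, which to our knowledge is also new.

## II. Plug-and-Play Framework

Let $x\in\mathbb R^N$ be the image, with $N\ge2$, and let the negative log likelihood $l$ be proper, closed, and convex. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the constant image, and $\mathbf 1_i$ and $\mathbf 1_G$ for the indicator images of a pixel $i$ and a set $G$. Given $\sigma_\lambda,\beta>0$, the inversion operator is

$$F(\tilde x)=\arg\min_x\Big\{l(x)+\frac{\|x-\tilde x\|^2}{2\sigma_\lambda^2}\Big\}.\tag{1}$$

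We call the denoiser $H$ the proximal mapping of a prior $s$ if it is given by (1) with $\beta s$ in place of $l$. In that case a maximum a posteriori (MAP) estimate is a minimizer of $l+\beta s$, and $p^*$ denotes the minimum. The P&P algorithm is

$$\begin{aligned}x^{(k+1)}&=F(v^{(k)}-u^{(k)}),\\ v^{(k+1)}&=H(x^{(k+1)}+u^{(k)}),\\ u^{(k+1)}&=u^{(k)}+x^{(k+1)}-v^{(k+1)}.\end{aligned}\tag{2}$$

After one pass from any initialization we have $v=H(v+u)$, and we label this state $k=0$. Then $z^{(k)}=v^{(k)}+u^{(k)}$ follows the Douglas–Rachford iteration [20]

$$z^{(k+1)}=T(z^{(k)}),\qquad T=I-H+F\circ(2H-I)=\tfrac12\big(I+(2F-I)\circ(2H-I)\big).\tag{3}$$

Its step is the sum of the primal and dual residuals,

$$e^{(k)}:=z^{(k+1)}-z^{(k)}=\big(x^{(k+1)}-v^{(k+1)}\big)+\big(v^{(k+1)}-v^{(k)}\big).\tag{4}$$

The two terms are the increments of $I-H$ and $H$ from $z^{(k)}$ to $z^{(k+1)}$. We measure them jointly by

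$$r^{(k)}=\big(\|x^{(k)}-v^{(k)}\|^2+\|v^{(k)}-v^{(k-1)}\|^2\big)^{1/2}.$$

For a fixed point $z^*$ of $T$, we put $v^*=H(z^*)$ and $u^*=z^*-v^*$. Fixed points correspond to the solutions of

$$F(v^*-u^*)=v^*=H(v^*+u^*).\tag{5}$$

When $H$ is a proximal mapping, these are the saddle points of the MAP problem.

Independent measurements and linear constraints lead to data terms of the form

$$l(x)=\sum_{j=1}^M f_j(a_j^tx),\tag{6}$$

where each $f_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, closed, and convex, and $a_j^t$ is a row of the measurement matrix $A$. We call $l$ *pixelwise* if $A=I$.

For general $A$ we need one geometric constant. Let $\mathcal B$ consist of all the vectors $a_j$, $\mathbf 1_i$, and $\mathbf 1_i-\mathbf 1_{i'}$. Call a unit vector an *edge* if it is orthogonal to $N-1$ linearly independent members of $\mathcal B$. There are finitely many edges, and $\mathbf 1_1$ is one of them, so

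$$\kappa(A)=\max\big\{|c_i-c_{i'}|^{-1}:\ c\text{ is an edge},\ c_i\ne c_{i'}\big\}$$

lies in $[1,\infty)$. We set $\Lambda=\sqrt N$ if $l$ is pixelwise, and $\Lambda=4N\kappa(A)$ otherwise.

## III. Convergence Rate of the Plug-and-Play Algorithm

The following theorem is our main result. As in [2], its conditions do not refer to the prior $s$.

**Theorem III.1.** *Let $H:\mathbb R^N\to\mathbb R^N$ and $l$ satisfy these conditions:*

1. *$H$ is Lipschitz, and for almost every $x$ the matrix $\nabla H(x)$ is doubly stochastic, symmetric, and positive semidefinite;*
2. *$l$ is proper and has the form (6);*
3. *$T$ has a fixed point $z^*$.*

*Put $R=\|z^{(0)}-z^*\|$. Then we have these results:*

1. *$H$ is the proximal mapping of a proper closed convex function $s$, and $x^{(k)}$ and $v^{(k)}$ converge to a MAP estimate.*
2. *There is an absolute constant $C$ such that, for all $k\ge1$,*
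$$r^{(k)}\le R\,\min\Big\{\frac1{\sqrt k},\ \frac{C\Lambda}{k}\Big\},\tag{7}$$
$$\big|\,l(x^{(k)})+\beta s(v^{(k)})-p^*\big|\le\frac{R+\|u^*\|}{\sigma_\lambda^2}\;r^{(k)}.\tag{8}$$
*Moreover, both left-hand sides are $o(1/k)$.*
3. *For every $N\ge4$ and $k\ge1$, there are a linear $H$, a pixelwise $l$, and an initialization that satisfy the conditions with $R=1$ and*
$$r^{(k)}\ge\frac1{10}\min\Big\{\frac1{\sqrt k},\ \frac{\sqrt N}{k}\Big\}.$$

Results 1 and 2 are proved in Appendix A, and result 3 in Section VI. Result 1, the bound $R/\sqrt k$, and the passage from residual to cost are classical [3], [9], [10], [20]. The new content is the bound $C\Lambda R/k$, the $o(1/k)$ rates, and the matching lower bound. The factor $C\Lambda$ does not depend on $H$, the functions $f_j$, the measured data, $\sigma_\lambda$, or $\beta$.

Intuitively, ADMM is slow when its iterates spiral around the solution, with little damping in each turn. A denoiser with nonnegative gradient entries preserves the order of images. This lets us threshold the difference of two iterates without increasing its energy, and so bound the rotation in terms of the damping. Summing that bound over dyadic time scales gives (7).

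Condition 1 is the hypothesis used in the proof in [2], with continuous differentiability relaxed. We list symmetry and semidefiniteness because double stochasticity does not imply them and does not by itself give convergence (Section VI-D). Condition 2 is more specific than the convexity assumed in [2]. Some such condition is necessary, since over all convex $l$ the worst case is $1/\sqrt k$ even for $N=2$ (Section VI-B).

Condition 3 replaces the feasibility and growth conditions of [2], whose proof also passes through a saddle point. It is needed to define $R$, and Section V shows how to verify it. It excludes degenerate problems, such as those where $l$ has no subgradient at the MAP estimate.

Our proof gives $C=4\cdot10^7$, which we have not optimized. So (7) identifies the order of the worst case, but it is not a practical stopping rule. Result 3 shows that no uniform improvement in order over $1/\sqrt k$ is possible while $k\le N$.

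## IV. Denoising with a Row Stochastic Gradient

Many filters $G$ preserve the order of images and satisfy $G(x+t\mathbf 1)=G(x)+t\mathbf 1$, but have no symmetry. Examples are median filters, flat morphological filters, and unsymmetrized non-local means with fixed weights. Such a filter is nonexpansive in the maximum norm, and its gradient is row stochastic wherever it exists. The damped filter $H=\theta I+(1-\theta)G$ need not be a proximal mapping, and it may expand Euclidean distances. The next theorem gives its worst-case rate.

**Theorem IV.1.** *Let $H$ and $l$ satisfy these conditions:*

1. *$H$ is Lipschitz, and for almost every $x$ the matrix $\nabla H(x)$ is row stochastic with diagonal entries at least $\theta\ge1/2$;*
2. *$l$ is pixelwise;*
3. *$T$ has a fixed point $z^*$.*

*Condition 3 follows from the other two if $\theta>1/2$, $H(0)=0$, and $l$ attains its minimum. Put $R=\|z^{(0)}-z^*\|_\infty$. Then we have these results:*

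1. *$(v^{(k)},u^{(k)})$ converges to a solution of (5).*
2. *For all $k\ge1$,*
$$\max\big\{\|x^{(k+1)}-v^{(k+1)}\|_\infty,\ \|v^{(k+1)}-v^{(k)}\|_\infty\big\}\le R\,\min\Big\{\frac2{\sqrt{\pi k}},\ \frac{8N}k\Big\}.\tag{9}$$
3. *For every $N\ge3$ and $k\ge1$, there is an instance with $R=1$ in which the left-hand side of (9) is at least $\frac1{80}\min\{1/\sqrt k,\,N/k\}$.*

The proof is in Appendix B, except for result 3, which is proved in Section VI. Convergence and the $1/\sqrt k$ bound follow from known results [15], [16], [18]. The new content is the bound $8NR/k$ and its sharpness.

## V. Tomography and Sparse Interpolation Forward Models

The bright field tomography model of [2] applies a generalized Huber function to each weighted measurement error and constrains each voxel to be nonnegative. With the offsets and noise scale held fixed and the Huber parameter $\delta=1$, it is convex and has the form (6). The matrix $A$ consists of the projection matrix stacked on the identity. Our results do not cover the nonconvex case $\delta<1$.

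The sparse interpolation model of [2] is pixelwise. Each $f_i$ enforces positivity, and at a sampled pixel it adds either a quadratic penalty or, for noiseless samples, an equality constraint. Theorem III.1 therefore applies with $\Lambda=\sqrt N$. Neither forward model has the superlinear growth required in [2].

In both models, $l$ is a finite convex function plus the indicator function of a polyhedron. The subdifferential sum rule [21, Theorem 23.8] holds whenever this polyhedron meets the relative interior of $\operatorname{dom}s$, which is the relative interior of the range of $H$. In that case condition 3 of Theorem III.1 holds as soon as a MAP estimate exists.

In particular, let $H(x)=Wx$ satisfy condition 1 of Theorem III.1, as the fixed-weight filter of [2] does when its weight matrix is nonnegative and positive semidefinite. Then $s$ is a nonnegative quadratic on the range of $W$, so the cost is convex, piecewise linear-quadratic, and bounded below. Such a function attains its minimum whenever it is proper [22, Corollary 11.16]. Since $x=0$ is feasible, condition 3 is automatic for tomography and for noisy interpolation. For noiseless interpolation, it requires only that some nonnegative image in the range of $W$ match the samples.

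Finally, the interpolation likelihood attains its minimum. So for the filters of Section IV with $G(0)=0$ and $\theta>1/2$, Theorem IV.1 applies to every sampling pattern.

## VI. Results on Worst-Case Examples

In this section, we prove the two lower bounds and test the conditions of the theorems. In each example, $z^{(0)}$ is a fixed point of $F$, so it results from the usual initialization $v=z^{(0)}$, $u=0$.

### A. Sharpness of Theorem III.1

Put $\omega=1/(2k)$ and $n+1=\min\{2k,\lfloor N/2\rfloor\}$, so that $n\ge1$ and $(n+1)\omega\le1$. Sample pixels 1 and 2 without noise, with value zero, and impose no other constraint. Then $F$ is the orthogonal projection that zeroes these two pixels.

Choose disjoint sets $G_1$ and $G_2$ of $n$ unsampled pixels each. Define a symmetric matrix $W$ by

$$W_{1i}=\omega\ \ (i\in G_1),\qquad W_{2i}=\omega\ \ (i\in G_2),\qquad W_{12}=\tfrac12\big(1-(n+1)\omega\big).$$

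The other off-diagonal entries are zero, and the diagonal makes each row sum to one. All entries are then nonnegative.

Let $\xi_\pm=(\mathbf 1_{G_1}\pm\mathbf 1_{G_2})/\sqrt{2n}$ and $\zeta_\pm=(\mathbf 1_1\pm\mathbf 1_2)/\sqrt2$. On the planes with bases $(\xi_+,\zeta_+)$ and $(\xi_-,\zeta_-)$, the matrix $W$ acts as

$$\begin{pmatrix}1-\omega&\omega\sqrt n\\ \omega\sqrt n&1-n\omega\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1-\omega&\omega\sqrt n\\ \omega\sqrt n&\omega\end{pmatrix}.$$

Both determinants are nonnegative because $(n+1)\omega\le1$. Every remaining eigenvalue is $1-\omega$ or $1$, so $W$ is positive semidefinite.

On the second plane, $T=FW+(I-F)(I-W)$ is the scaled rotation

$$\begin{pmatrix}1-\omega&\omega\sqrt n\\-\omega\sqrt n&1-\omega\end{pmatrix}.$$

Taking $z^{(0)}=\xi_-$ and $z^*=0$ gives

$$\|e^{(k-1)}\|\ge\omega\sqrt{n+1}\,(1-\omega)^{k-1}\ge\frac{\sqrt{n+1}}{4k}.$$

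By (4), $r^{(k)}\ge\|e^{(k-1)}\|/\sqrt2$. Since $n+1\ge\min\{k,N\}/3$ and $4\sqrt6<10$, this proves result 3 of Theorem III.1.

### B. The roles of nonnegativity and of the matrix $A$

Take $N=4$ and $n=1$ above, but let $W=I-\psi\psi^t$, where $\psi=\zeta_-\cos\alpha-\xi_-\sin\alpha$ and $\sin^2\alpha=1/(2k)$. This orthogonal projection has unit row and column sums, so it meets every requirement except nonnegativity. On the second plane, $T$ is $\cos\alpha$ times a rotation by $\alpha$. Hence

$$r^{(k)}=\|e^{(k-1)}\|=\sin\alpha\,\cos^{k-1}\alpha\ge\frac1{2\sqrt k}.$$

So (7) fails for general proximal denoisers, even with four pixels.

The same calculation applies when $N=2$, $W=\frac12\mathbf 1\mathbf 1^t$, and $l$ is the indicator function of a line through the origin at angle $\alpha$ to $\mathbf 1$. So the constant in (7) must depend on $A$.

### C. Sharpness of Theorem IV.1

Let $l=0$, so that $T=H$. Put $n=\min\{N,\lfloor4\sqrt k\rfloor\}\ge3$ and $\omega=n^2/(160k)\le1/10$. Let $H=(1-\omega)I+\omega P$, where $P$ shifts the first $n$ pixels cyclically and fixes the rest. The vector $\xi$ with entries $\exp(2\pi\mathrm i j/n)$ on these pixels and zeros elsewhere has eigenvalue $\mu=1-\omega+\omega\exp(2\pi\mathrm i/n)$. We have

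$$|\mu-1|=2\omega\sin\frac\pi n\ge\frac{4\omega}n,\qquad |\mu|^{2(k+1)}\ge1-(k+1)\frac{4\pi^2\omega}{n^2}\ge\frac12.$$

Take $z^{(0)}=\operatorname{Re}\xi$ and $z^*=0$. Then $v^{(k+1)}-v^{(k)}=\operatorname{Re}\big((\mu-1)\mu^{k+1}\xi\big)$. Its root mean square over the $n$ pixels is

$$\frac{|\mu-1|\,|\mu|^{k+1}}{\sqrt2}\ge\frac{2\omega}n=\frac n{80k}.$$

This proves result 3 of Theorem IV.1.

### D. Divergence with a doubly stochastic gradient

Let $W=\begin{pmatrix}\theta&1-\theta\\1-\theta&\theta\end{pmatrix}$ with $0\le\theta<1/2$, and let $l$ be the indicator function of the point $y=(1,-1)^t$. Then $T(z)=(I-W)z+y$ has the fixed point $y/(2\theta-1)$. Starting from $z^{(0)}=y$, however, we obtain $e^{(k)}=(2-2\theta)^{k+1}y$, which is unbounded. So semidefiniteness cannot be dropped from Theorem III.1, and the threshold $1/2$ in Theorem IV.1 cannot be lowered.

## VII. Conclusions

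A doubly stochastic gradient was introduced in [2] to make the denoiser a proximal mapping. We showed that it also improves the worst-case rate of P&P from $1/\sqrt k$ to $1/k$ for convex tomography and interpolation models, uniformly over the denoiser. For pixelwise data, the optimal constant has order $\sqrt N$. For damped order-preserving filters with no symmetry, the rate in the maximum norm is still $1/k$, and the optimal constant has order $N$. We have not determined the best dependence on a general measurement matrix.

## Appendix A. Proof of Theorem III.1

Replacing $l$ by $\sigma_\lambda^2l$ and $s$ by $\beta\sigma_\lambda^2s$ leaves the iterates unchanged and multiplies the cost by $\sigma_\lambda^2$. We may therefore take $\sigma_\lambda=\beta=1$.

We use the following facts from [3] and [21]. A map is the proximal mapping of a proper closed convex function if and only if it is nonexpansive and is the gradient of a convex function. If $H$ is the proximal mapping of $s$, then $I-H$ and $2H-I$ are also nonexpansive. Writing $s^*$ for the convex conjugate,

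$$v=H(v+u)\iff u\in\partial s(v)\iff s(v)+s^*(u)=\langle v,u\rangle.$$

The envelope $g(x)=\min_v\{s(v)+\frac12\|x-v\|^2\}$ is convex, with $\nabla g=I-H$. If $s(0)=0=\min s$, then $s$, $s^*$, and $g$ are nonnegative, so

$$s(v)\le\langle v,u\rangle\quad\text{and}\quad s^*(u)\le\langle v,u\rangle\qquad\text{whenever }u\in\partial s(v).\tag{10}$$

**Lemma A.1.** *Let $H$ be Lipschitz, with $\nabla H$ almost everywhere in a compact convex set $\mathcal W$ of matrices. Then for all $z,z'$ there is a $W\in\mathcal W$ with $H(z)-H(z')=W(z-z')$. Under condition 1 of Theorem III.1, $H$ is a proximal mapping.*

*Proof.* Mollifying $H$ gives smooth maps that converge uniformly to $H$ and whose gradients lie in $\mathcal W$ everywhere. For these maps, the average of the gradient over the segment serves as $W$. A convergent subsequence of these averages gives the first claim.

Under condition 1, the matrices are symmetric with eigenvalues in $[0,1]$. Each mollified map is then a nonexpansive gradient of a convex function, and this property passes to the uniform limit. ∎

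Write $w\sqsubseteq x$ if $a_j^tw$ lies between $0$ and $a_j^tx$ for every $j$. The next lemma is the only place where the signs of the entries of $\nabla H$ are used. Its first case uses truncation, a standard device for Dirichlet forms [23]. Its second case uses a conformal decomposition in the sense of Rockafellar [24].

**Lemma A.2.** *Let $H$ satisfy condition 1 of Theorem III.1 with $H(0)=0$. Let $s$ be its prior, normalized by $s(0)=0$, and let $g$ be the envelope. Suppose that $x,u,q\in\mathbb R^N$ and $B\in\mathbb R$ satisfy $\langle w,q\rangle\le B$ for all $w\sqsubseteq x$. Then for every $\tau>0$,*

$$\langle x,u+q\rangle\le\Lambda\tau\|u+q\|+B+2\Gamma,$$

*where*

$$\Gamma=s^*(u)+\tfrac12\|u+q\|^2+\Big(1+\frac{\|q\|}\tau\Big)g(x).$$

*Proof.* Since $H(0)=0$, the origin minimizes $s$, so $s$ and $g$ are nonnegative. For any $w$, put $y=H(w)$ and $\nu=w-y=\nabla g(w)$. By Lemma A.1, $y=Ww$ for a symmetric doubly stochastic $W$. Convexity of $g$ gives

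$$g(x)\ge g(w)+\langle\nu,x-w\rangle,\qquad g(w)=s(y)+\tfrac12\|\nu\|^2.\tag{11}$$

Also, by the Fenchel–Young inequality,

$$\begin{aligned}\langle w,u+q\rangle&=\langle y,u\rangle+\langle\nu,u+q\rangle+\langle y,q\rangle\\&\le g(w)+s^*(u)+\tfrac12\|u+q\|^2+\langle y,q\rangle.\end{aligned}\tag{12}$$

*Case 1: $l$ is pixelwise.* Let $x^+$ and $x^-$ denote the componentwise positive and negative parts of $x$, and take $w=(x-\tau\mathbf 1)^+$. Then $y\ge0$ and $\langle\nu,\mathbf 1\rangle=0$. We have $x-w-\tau\mathbf 1=-(\tau\mathbf 1-x)^+$, and $\nu_i=-y_i$ wherever $x_i<\tau$. Therefore

$$\langle\nu,x-w\rangle=\sum_iy_i(\tau-x_i)^+\ge0.$$

So (11) gives $g(w)\le g(x)$ and $\sum_it_i\le g(x)$, where $t_i=\frac12\nu_i^2+y_i(\tau-x_i)^+\ge0$. Direct calculation gives

$$t_i-\tau(y_i-x_i^+)=\begin{cases}\frac12y_i^2-x_iy_i,&x_i\le0,\\[2pt] \frac12(y_i-x_i)^2+x_i(\tau-\frac12x_i),&0<x_i<\tau,\\[2pt] \frac12(y_i-x_i)^2+\frac12\tau^2,&x_i\ge\tau.\end{cases}$$

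Each expression is nonnegative, so $\|(y-x^+)^+\|_1\le g(x)/\tau$. Since $y\ge0$,

$$\langle y,q\rangle\le\langle y,q^+\rangle\le\langle x^+,q^+\rangle+\|q\|\,g(x)/\tau.$$

Substituting into (12),

$$\langle(x-\tau\mathbf 1)^+,u+q\rangle\le\langle x^+,q^+\rangle+\Gamma.$$

The same argument applies to the denoiser $z\mapsto-H(-z)$ and the vectors $-x,-u,-q$, for which $\Gamma$ is unchanged. It gives

$$\langle-(-x-\tau\mathbf 1)^+,u+q\rangle\le\langle x^-,q^-\rangle+\Gamma.$$

We add these two inequalities. The vector $(x-\tau\mathbf 1)^+-(-x-\tau\mathbf 1)^+$ is within $\sqrt N\tau$ of $x$. Also, $\langle x^+,q^+\rangle+\langle x^-,q^-\rangle=\langle w',q\rangle\le B$, where $w'\sqsubseteq x$ keeps the entries of $x$ with $x_iq_i>0$ and zeroes the rest. This proves the claim with $\Lambda=\sqrt N$.

*Case 2: general $A$.* Let $\mathcal C$ be the set of all $c$ such that, for every $b\in\mathcal B$, the number $b^tc$ is zero or has the same sign as $b^tx$. This is a polyhedral cone containing $x$, and it is pointed because $\mathcal B$ spans $\mathbb R^N$. Its extreme rays are spanned by edges. By Carathéodory's theorem, $x$ is a nonnegative combination of at most $N$ edges in $\mathcal C$.

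Let $\bar w$ be the sum of those terms whose coefficient is at least $4\kappa(A)\tau$. Then $\|x-\bar w\|\le\Lambda\tau$. Both $\bar w$ and $x-\bar w$ lie in $\mathcal C$, so $\bar w\sqsubseteq x$. For any two pixels $i$ and $j$, the contributions of the terms to $\bar w_i-\bar w_j$ cannot have opposite signs. Hence this difference is either zero or at least $4\tau$ in absolute value.

Take $w=\bar w/2$. For every vector $c$,

$$\langle\nu,c\rangle=\sum_{i<j}W_{ij}(w_i-w_j)(c_i-c_j),$$

and this is nonnegative for $c\in\mathcal C$. Since $x-w=w+(x-\bar w)$,

$$\langle\nu,x-w\rangle\ge\sum_{i<j}W_{ij}(w_i-w_j)^2\ge2\tau\sum_{i<j}W_{ij}|w_i-w_j|\ge\tau\|\nu\|_1.$$

So (11) gives $g(w)\le g(x)$ and $\|\nu\|_1\le g(x)/\tau$. It follows that

$$\langle y,q\rangle=\langle w,q\rangle-\langle\nu,q\rangle\le B/2+\|q\|\,g(x)/\tau.$$

Now (12) gives $\langle\bar w,u+q\rangle\le B+2\Gamma$, and the claim follows. ∎

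To each $z\in\mathbb R^N$ we attach the vectors

$$v=H(z),\qquad u=z-v,\qquad x=F(v-u),\qquad q=v-u-x,\qquad e=T(z)-z.$$

They satisfy $u\in\partial s(v)$, $q\in\partial l(x)$, and $e=x-v=-(u+q)$. For two points $z$ and $z'$, let $\Delta$ denote the differences of these vectors, and define the damping

$$D(z,z')=-\langle\Delta z,\Delta e\rangle=\langle\Delta v,\Delta u\rangle+\langle\Delta x,\Delta q\rangle+\|\Delta e\|^2.\tag{13}$$

The identity follows by expanding $\langle\Delta x,\Delta q\rangle=-\langle\Delta v+\Delta e,\Delta u+\Delta e\rangle$. All three terms on the right are nonnegative, because subdifferentials are monotone. Also $\|\Delta q\|\le\|\Delta z\|$, because $q=(I-F)\circ(2H-I)(z)$.

The next lemma is an approximate form, for $I-T$, of the angle boundedness property of Brézis and Browder [25].

**Lemma A.3.** *Let $z_0,z_1,z_2$ satisfy $\|z_a-z_b\|\le d$ and $\|e_a-e_b\|\le\eta$ for all $a,b$, and put $D_{ab}=D(z_a,z_b)$. Then for every $\tau>0$,*

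$$-\langle z_1-z_0,e_2-e_0\rangle\le3\Lambda\tau\eta+\Big(3+\frac{2d}\tau\Big)D_{01}+\Big(9+\frac{4d}\tau\Big)D_{02}+2D_{12}.\tag{14}$$

*Proof.* We first center the problem at $z_0$. Write $\bar x_a=x_a-x_0$, and similarly for the other vectors. Define

$$\bar s(w)=s(v_0+w)-s(v_0)-\langle u_0,w\rangle,\qquad\bar l(w)=l(x_0+w)-l(x_0)-\langle q_0,w\rangle.$$

Both functions are nonnegative and vanish at zero, so (10) applies to them. We have $\bar u_a\in\partial\bar s(\bar v_a)$ and $\bar q_a\in\partial\bar l(\bar x_a)$. The proximal mapping of $\bar s$ is $H(z_0+\cdot)-v_0$, which meets the hypotheses of Lemma A.2. By (10) and (13), its envelope satisfies

$$\bar g(\bar x_1)\le\bar s(\bar v_1)+\tfrac12\|\bar e_1\|^2\le D_{01}-\langle\bar x_1,\bar q_1\rangle.\tag{15}$$

A convex function of one variable satisfies $f(t+t_1)+f(t+t_2)\le f(t)+f(t+t_1+t_2)$ whenever $t_1t_2\ge0$. Applying this to each term of (6) gives $\bar l(w)+\bar l(\bar x_1-w)\le\bar l(\bar x_1)$ for $w\sqsubseteq\bar x_1$. Since $\bar l\ge0$,

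$$\bar l(w)\le\bar l(\bar x_1)\quad\text{and}\quad\bar l(\bar x_1-w)\le\bar l(\bar x_1)\qquad\text{for all }w\sqsubseteq\bar x_1.\tag{16}$$

We now apply Lemma A.2 twice. For $w\sqsubseteq\bar x_1$, the Fenchel–Young inequality, (16), and (10) give

$$\langle w,\bar q_2\rangle\le\bar l(\bar x_1)+\bar l^*(\bar q_2)\le\langle\bar x_1,\bar q_1\rangle+\langle\bar x_2,\bar q_2\rangle=:B.$$

Use the lemma with $(x,u,q)=(\bar x_1,\bar u_2,\bar q_2)$, so that $u+q=-\bar e_2$. By (10), $\langle\bar x_2,\bar q_2\rangle+2\bar s^*(\bar u_2)+\|\bar e_2\|^2\le2D_{02}$. Together with (15), this gives

$$-\langle x_1-x_0,e_2-e_0\rangle\le\Lambda\tau\eta+2D_{02}+2(1+d/\tau)D_{01}.\tag{17}$$

For the second application, Lemma A.1 provides a symmetric, positive semidefinite, doubly stochastic $W$ with $\bar v_1=W\bar z_1$. Let $s_W$ and $g_W$ be the normalized prior and the envelope of the linear denoiser $W$. By linearity, $\pm\bar u_1\in\partial s_W(\pm\bar v_1)$. So (10) gives $s_W^*(-\bar u_1)\le\langle\bar v_1,\bar u_1\rangle$ and, as in (15), $g_W(\bar x_1)\le D_{01}$. For $w\sqsubseteq\bar x_1$, the subgradient inequality and (16) give

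$$\langle w,-\bar q_1\rangle\le\bar l(\bar x_1-w)-\bar l(\bar x_1)\le0.$$

Use Lemma A.2 with the denoiser $W$, with $(x,u,q)=(\bar x_1,-\bar u_1,-\bar q_1)$, and with $B=0$. This gives

$$\langle x_1-x_0,e_1-e_0\rangle\le\Lambda\tau\eta+2D_{01}+2(1+d/\tau)D_{01}.\tag{18}$$

Both (17) and (18) remain valid under any permutation of the three points.

Finally, the relations $z=v+u$ and $e=x-v=-(u+q)$ give the identity

$$\begin{aligned}-\langle\bar z_1,\bar e_2\rangle={}&-\langle x_1-x_0,e_2-e_0\rangle-\langle x_0-x_2,e_1-e_2\rangle+\langle x_2-x_0,e_2-e_0\rangle\\&+\big[\langle\bar u_1,\bar v_2\rangle+\langle\bar q_1,\bar x_2\rangle+\langle\bar e_1,\bar e_2\rangle\big],\end{aligned}$$

in which the second and third terms add up to $\langle\bar x_2,\bar e_1\rangle$. The first term is bounded by (17). The second is at most $\Lambda\tau\eta+2D_{12}+2(1+d/\tau)D_{02}$, by (17) for the triple $(z_2,z_0,z_1)$. The third is at most $\Lambda\tau\eta+(4+2d/\tau)D_{02}$, by (18). By Fenchel–Young and (10), the bracket is at most

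$$\bar s^*(\bar u_1)+\bar s(\bar v_2)+\bar l^*(\bar q_1)+\bar l(\bar x_2)+\tfrac12\|\bar e_1\|^2+\tfrac12\|\bar e_2\|^2\le D_{01}+D_{02}.$$

Adding the four bounds gives (14). ∎

With these lemmas we can prove the first two results of the theorem.

*Proof of result 1.* By Lemma A.1, $H$ is a proximal mapping. By (13), any two points satisfy

$$\|z-z'\|^2-\|T(z)-T(z')\|^2=2D(z,z')-\|\Delta e\|^2\ge D(z,z')\ge\|\Delta e\|^2.\tag{19}$$

Hence $\|e^{(k)}\|$ is nonincreasing, and so is the distance from $z^{(k)}$ to any fixed point. Taking $z'=z^*$ gives $\sum_k\|e^{(k)}\|^2\le R^2$, so

$$\|e^{(k-1)}\|\le R/\sqrt k.\tag{20}$$

The bounded sequence $z^{(k)}$ has a cluster point $z^\infty$. This is a fixed point by (20), so $z^{(k)}\to z^\infty$. Then $x^{(k)}$ and $v^{(k)}$ converge to $H(z^\infty)$. At this point $0\in\partial l+\partial s$ by (5), so it is a MAP estimate. ∎

*Proof of result 2.* The two terms in (4) have a nonnegative inner product, so $r^{(k)}\le\|e^{(k-1)}\|$. In view of (20), inequality (7) follows once we show that $\|e^{(k-1)}\|\le C\Lambda R/k$.

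Fix $K\ge1$ and put $\varepsilon=\|e^{(K)}\|$. We may assume $\varepsilon>0$, since otherwise all later steps vanish. Summing (19) along the iteration gives, for every lag $h\ge1$,

$$\sum_{j\ge K}D(z^{(j)},z^{(j+h)})\le\|z^{(K+h)}-z^{(K)}\|^2\le h^2\varepsilon^2.\tag{21}$$

Define

$$E(j,h)=\sum_{i=j}^{j+h-1}\|e^{(i)}\|^2-\langle e^{(j)},z^{(j+h)}-z^{(j)}\rangle,\qquad Q(h)=\sup_{m\ge K}\frac1{Kh}\sum_{j=m}^{m+K-1}E(j,h).$$

Then $Q(1)=0$, and

$$E(j,2h)=E(j,h)+E(j+h,h)-\langle z^{(j+2h)}-z^{(j+h)},\,e^{(j)}-e^{(j+h)}\rangle.\tag{22}$$

For $j\ge K$, we bound the last term, with its sign, by Lemma A.3. We take $(z_0,z_1,z_2)=(z^{(j+h)},z^{(j+2h)},z^{(j)})$, $d=2h\varepsilon$, and $\eta=2\varepsilon$. Now sum over $K$ consecutive values of $j$. By (21), the sums of $D_{01}$, $D_{02}$, and $D_{12}$ are at most $h^2\varepsilon^2$, $h^2\varepsilon^2$, and $4h^2\varepsilon^2$. The total is therefore at most

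$$6\Lambda K\varepsilon\tau+20h^2\varepsilon^2+12h^3\varepsilon^3/\tau.$$

Choose $\tau=\varepsilon\sqrt{h^3/(\Lambda K)}$ and divide by $2Kh$. Then (22) yields

$$Q(2h)\le Q(h)+\varepsilon^2\Big(\frac{10h}K+9\sqrt{\frac{\Lambda h}K}\Big).$$

Summing the two geometric series, and using $9/(\sqrt2-1)<22$, we obtain for every power of two $h$

$$Q(h)\le\varepsilon^2\Big(\frac{10h}K+22\sqrt{\frac{\Lambda h}K}\Big).$$

On the other hand, all iterates lie within $R$ of $z^*$. So for $h\le K$ and $K\le j<2K$, we have $E(j,h)\ge h\|e^{(3K)}\|^2-2R\varepsilon$. Combining the two bounds,

$$\|e^{(3K)}\|^2\le\frac{2R\varepsilon}h+\varepsilon^2\Big(\frac{10h}K+22\sqrt{\frac{\Lambda h}K}\Big).\tag{23}$$

Put $\gamma=400^{-2}$, $b_K=K\|e^{(K)}\|$, and $b=72\Lambda R/\gamma$. We claim that $b_K\le b$ implies $b_{3K}\le b$. If $\gamma K<\Lambda$, then (20) gives $b_{3K}\le3KR\le b$. Otherwise, choose a power of two $h\ge1$ with $\gamma K/(2\Lambda)<h\le\gamma K/\Lambda$. Since $\Lambda\ge1$, the parenthesis in (23) is at most $10\gamma+22/400<1/18$. Multiplying (23) by $9K^2$ then gives

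$$b_{3K}^2\le\tfrac12\,b\,b_K+\tfrac12\,b_K^2\le b^2,$$

which proves the claim.

Since $b_1\le R\le b$, we have $b_K\le b$ for every power of three $K$. Given $k\ge2$, choose such a $K$ with $K\le k-1<3K$. Then $\|e^{(k-1)}\|\le b/K\le3b/k$. The case $k=1$ follows from (20). This proves (7) with $C=216/\gamma<4\cdot10^7$.

Next we prove (8). Put $\Delta u=x^{(k)}-v^{(k)}=u^{(k)}-u^{(k-1)}$ and $\Delta v=v^{(k)}-v^{(k-1)}$. Since $-u^*\in\partial l(v^*)$ and $u^*\in\partial s(v^*)$,

$$l(x^{(k)})+s(v^{(k)})-p^*\ge-\langle u^*,\Delta u\rangle\ge-\|u^*\|\,r^{(k)}.$$

Since $-u^{(k)}-\Delta v\in\partial l(x^{(k)})$ and $u^{(k)}\in\partial s(v^{(k)})$,

$$l(x^{(k)})+s(v^{(k)})-p^*\le-\langle u^*,\Delta u\rangle-\langle u^{(k)}-u^*,\Delta u\rangle-\langle v^{(k)}-v^*,\Delta v\rangle-\langle\Delta u,\Delta v\rangle.$$

Monotonicity of $\partial s$ gives $\langle\Delta u,\Delta v\rangle\ge0$ and $\|u^{(k)}-u^*\|^2+\|v^{(k)}-v^*\|^2\le R^2$. So the right-hand side is at most $(\|u^*\|+R)\,r^{(k)}$, and (8) follows.

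Finally, apply (7) to the iteration restarted at $m=\lfloor k/2\rfloor$, with the fixed point $z^\infty$. This gives $k\,r^{(k)}\le2C\Lambda\|z^{(m)}-z^\infty\|\to0$. By (8), the error in the cost is $o(1/k)$ as well. ∎

## Appendix B. Proof of Theorem IV.1

We start with the known dimension-free bound, and then prove the dimension-dependent one.

**Theorem B.1** (Baillon and Bruck [17]; Cominetti, Soto, and Vaisman [18]). *Let $S$ be a nonexpansive map from a bounded convex subset $\mathcal C$ of a normed space into itself, and let $z^{(k+1)}=\frac12(z^{(k)}+S(z^{(k)}))$ with $z^{(0)}\in\mathcal C$. Then $\|S(z^{(k)})-z^{(k)}\|\le2\operatorname{diam}(\mathcal C)/\sqrt{\pi k}$ for all $k\ge1$.*

**Theorem B.2.** *Let $S:\mathbb R^N\to\mathbb R^N$ be nonexpansive in the maximum norm, with a fixed point $z^*$. Let $z^{(k+1)}=\frac12(z^{(k)}+S(z^{(k)}))$ and $R=\|z^{(0)}-z^*\|_\infty$. Then for all $K\ge1$,*

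$$\|z^{(K+1)}-z^{(K)}\|_\infty\le8NR/K.$$

*Proof.* Put $e^{(k)}=z^{(k+1)}-z^{(k)}$ and $\varepsilon=\|e^{(K)}\|_\infty$, and assume $\varepsilon>0$. By nonexpansiveness, $\|e^{(k)}\|_\infty$ is nonincreasing and all iterates lie within $R$ of $z^*$. Fix $\lambda\in(0,\varepsilon)$ and define

$$\Phi_k=\max_{h\in\{0,1,2,\dots\}}\big\{\|z^{(k+h)}-z^{(k)}\|_\infty-\lambda h\big\}.$$

The maximum exists because the iterates are bounded, and $0\le\Phi_k\le2R$.

Let $0\le k<K$. Then $\Phi_{k+1}\ge\|e^{(k+1)}\|_\infty-\lambda>0$. So there are a lag $h\ge1$ and a signed coordinate $\varphi(z)=\pm z_i$ with

$$\Phi_{k+1}=\varphi(z^{(k+1+h)}-z^{(k+1)})-\lambda h.$$

Using the lag $h+1$ in the definition of $\Phi_k$ gives

$$\Phi_k\ge\Phi_{k+1}+\varphi(e^{(k)})-\lambda.\tag{24}$$

The form of the iteration also gives

$$2\Phi_{k+1}=\big[\varphi(z^{(k+h)}-z^{(k)})-\lambda h\big]+\big[\varphi\big(S(z^{(k+h)})-S(z^{(k)})\big)-\lambda h\big].$$

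The second bracket is at most $\Phi_k$, because $S$ is nonexpansive. The first bracket equals

$$\varphi(e^{(k)})-\lambda+\big[\varphi(z^{(k+h)}-z^{(k+1)})-\lambda(h-1)\big],$$

which is at most $\varphi(e^{(k)})-\lambda+\Phi_{k+1}$ since $h\ge1$. Therefore

$$\Phi_k\ge\Phi_{k+1}+\lambda-\varphi(e^{(k)}).\tag{25}$$

Together, (24) and (25) give

$$\Phi_k-\Phi_{k+1}\ge|\lambda-\varphi(e^{(k)})|\ge d_k(\lambda):=\min_{1\le i\le N}\big|\lambda-|e^{(k)}_i|\big|.$$

Summing over $k$, we find that $\sum_{k<K}d_k(\lambda)\le2R$ for every $\lambda\in(0,\varepsilon)$.

The function $d_k$ is the distance to a set of at most $N$ points, so the set where $d_k\le t$ has length at most $2Nt$. Hence

$$\int_0^\varepsilon d_k(\lambda)\,d\lambda\ge\int_0^{\varepsilon/(2N)}(\varepsilon-2Nt)\,dt=\frac{\varepsilon^2}{4N}.$$

Integrating the previous inequality over $\lambda$ gives $K\varepsilon^2/(4N)\le2R\varepsilon$, which is the claim. ∎

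*Proof of Theorem IV.1, except result 3.* By Lemma A.1, the increments of $H$ are given by row stochastic matrices $W$ with diagonal at least $\theta$. Since $\theta\ge1/2$, the matrix $2W-I$ is row stochastic too. So $2H-I$ is nonexpansive in the maximum norm, and therefore so are $H$ and $I-H$.

Since $l$ is pixelwise, $F$ acts on each pixel by a nondecreasing, 1-Lipschitz function $F_i$. Hence $2F-I$ is nonexpansive in the maximum norm, and so is $S=(2F-I)\circ(2H-I)$.

By (4), the left-hand side of (9) is at most $\|e^{(k)}\|_\infty$. Result 2 now follows from (3), from Theorem B.2, and from Theorem B.1 applied to the cube of radius $R$ about $z^*$. Any cluster point of $z^{(k)}$ is then a fixed point, and the distance to it is nonincreasing. So $z^{(k)}$ converges, which proves result 1.

It remains to find a fixed point when $\theta>1/2$, $H(0)=0$, and $l$ has a minimizer $m$. Let $\rho=\|m\|_\infty/(2\theta-1)$ and $\|z\|_\infty\le\rho$. Writing $v=H(z)=Wz$ and $u=z-v$, we have $|v_i|\le\rho$ and $|u_i|\le2(1-\theta)\rho$.

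Since $F_i(m_i)=m_i$, the value $F_i(t)$ lies between $t$ and $m_i$. So $T_i(z)=u_i+F_i(v_i-u_i)$ lies between $v_i$ and $u_i+m_i$, both of which are in $[-\rho,\rho]$. Thus the continuous map $T$ sends the cube $[-\rho,\rho]^N$ into itself, and it has a fixed point by Brouwer's theorem. ∎
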